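\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Hn}{\mathcal{H}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ISE}{\mathrm{ISE}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf The residual squares criterion in local likelihood regression: inconsistency, limit laws and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The residual squares criterion of Fan and Gijbels is a classical device for choosing the smoothing parameter of a local polynomial fit, and it is the first stage of the refined rule for circular local likelihood regression. This paper determines the asymptotic behaviour of its minimizer and gives necessary and sufficient conditions for consistency. Consistency turns out to be exceptional. On an arc or an interval it fails even for a uniform design with homoscedastic normal errors: the local linear bandwidth then has order $n^{-1/7}$, instead of $n^{-1/5}$, and a random limit. On the whole circle, the cubic criterion is consistent only if the design density and the variance are both constant. The refined rule can inherit the failure and lose the optimal rate of estimation. A pooled version of the criterion is proposed and proved to be consistent for every smooth positive design density and variance function. With this pilot, the refined rule is asymptotically optimal.
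\end{abstract}

\noindent{\it Keywords:} Bandwidth selection, Circular data, Local likelihood, Nonstandard asymptotics

\section{Introduction}\label{sec:intro}

A kernel regression estimator is only as good as the rule that chooses its smoothing parameter. For a circular covariate and a general response, \citet{AGC} combined local likelihood with the sine-polynomials of \citet{DPT}, and selected the concentration in two stages. A circular residual squares criterion (CRSC) provides a pilot value, and a \emph{refined rule} then minimizes an estimate of the mean squared error built from the pilot fit. Both stages adapt the procedure of \citet{FG95,FG96} for a real covariate, which was carried over to likelihood models by \citet{FFG} and is used, for example, by \citet{FWF}.

The criterion is justified by computing its conditional expectation at a fixed point and a fixed bandwidth, with the variance treated as locally constant. Up to a known factor, this expectation is minimized at the optimal bandwidth. What is used in practice, however, is the minimizer of the integrated random criterion, and we know of no limit theorem for it. Such theorems have long been available for cross-validation \citep{HHM} and plug-in rules \citep{RSW}. The closest work is that of \citet{FH}, who showed that the second stage can attain the relative rate $n^{-2/7}$ in least-squares regression with a cubic pilot fit. The dependence of two-stage rules on their pilots was stressed by \citet{Loader}.

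We show that the minimizer of the criterion usually does not even have the intended order. The reason is that the criterion contains a local average of the squared errors. This average is close to the variance, but its dependence on the bandwidth can exceed both of the terms that the criterion is meant to balance. Table~\ref{tab:orders} lists the resulting orders of the bandwidth $h=\kappa^{-1/2}$, where $\kappa$ is the concentration. Its last row includes the original selector of \citet{FG95}.

\begin{table}[h]
\caption{Order of the selected bandwidth for fits of degree $p$. The design density is $f$ and the conditional variance is $v$.\label{tab:orders}}
\centering\small
\begin{tabular}{lll}
 & $p=1$ & $p=3$\\ \hline
Intended order & $n^{-1/5}$ & $n^{-1/9}$\\ \hline
Circle, $f$ and $v$ constant & $n^{-1/5}$ & $n^{-1/9}$\\
Circle, exactly one of $f,v$ constant & $n^{-1/5}$ & $n^{-1/6}$ or $n^{-1/12}$, equally likely\\
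Circle, $\int v'f'/f>0$ & $n^{-1/3}$ & $n^{-1/3}$\\
Circle, $\int v'f'/f<0$ & $1$ & $1$\\
Arc or interval, $v$ constant & $n^{-1/7}$ & $n^{-1/15}$
\end{tabular}
\end{table}

The second stage does not always remove the problem. In least-squares regression, a pilot of order $n^{-1/3}$ produces a final bandwidth of the same order, so that the integrated squared error has order $n^{-2/3}$ instead of $n^{-4/5}$. The analysis also suggests a remedy. If the normalizing weight is attached to the observation, rather than to the point at which the fit is made, the troublesome term becomes exactly free of the bandwidth.

Section~\ref{sec:setting} introduces the criterion and expands it uniformly in the bandwidth. Section~\ref{sec:limits} characterizes consistency and gives the limit laws. The refined rule and the corrected criterion are studied in Section~\ref{sec:selection}, real covariates in Section~\ref{sec:line}, and Section~\ref{sec:disc} contains a discussion. Proofs are collected in the appendices.

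\section{Local likelihood and the residual squares criterion}\label{sec:setting}

Let $\{(\Theta_i,Y_i)\}_{i=1}^n$ be independent copies of $(\Theta,Y)$, where $\Theta$ has density $f$ on the circle $\T$. Differences of angles are represented in $(-\pi,\pi]$. For a known convex function $b$, with $m=b'$, assume that $\E[Y|\Theta=\theta]=m(g(\theta))$. Write $\eps=Y-m(g(\Theta))$ and
\[
v(\theta)=\E[\eps^2|\Theta=\theta],\qquad \tau^2(\theta)=\mathrm{Var}[\eps^2|\Theta=\theta],\qquad I(\theta)=m'(g(\theta)).
\]
This includes exponential families with natural parameter $g$ and, for $m(t)=t$, heteroscedastic least-squares regression.

The kernel is $K_h(x)=c_hh^{-1}k(2\sin(x/2)/h)$, where $c_h$ makes $\int_\T K_h=1$. A standard normal $k$ gives the von Mises density with concentration $\kappa=h^{-2}$. With $K_i=K_h(\Theta_i-\theta)$ and $P_{\bm\beta}(x)=\sum_{j=0}^p\beta_j\sin^jx$, the estimator $\hat{\bm\beta}=\hat{\bm\beta}(\theta,h)$ maximizes
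\begin{equation}\label{eq:lik}
\mathcal L(\bm\beta)=\sum_{i=1}^n\big\{Y_iP_{\bm\beta}(\Theta_i-\theta)-b(P_{\bm\beta}(\Theta_i-\theta))\big\}K_i ,
\end{equation}
and $\hat g_h(\theta)=\hat\beta_0$. The target $\beta_j(\theta)$ of $\hat\beta_j$ is the $j$th Taylor coefficient of $s\mapsto g(\theta+\arcsin s)$ at zero. For instance, $\beta_2=g''/2$ and $\beta_4=(g^{(4)}+4g'')/24$.

Let $\hat Y_i(\theta)=m(P_{\hat{\bm\beta}}(\Theta_i-\theta))$. Let $\bm S_n$ and $\bm\Gamma_n$ have entries $\sum_iK_i\sin^{j+l}(\Theta_i-\theta)$ and $\sum_iK_i^2\sin^{j+l}(\Theta_i-\theta)$, for $0\le j,l\le p$, and let $\bm e_1=(1,0,\dots,0)^\top$. The criterion of \citet{AGC} is
\[
\mathrm{CRSC}(\theta;h)=\lambda(\theta,h)\frac{\sum_i\{Y_i-\hat Y_i(\theta)\}^2K_i}{\sum_iK_i},\qquad
\lambda(\theta,h)=\frac{1+(p+1)\bm e_1^\top\bm S_n^{-1}\bm\Gamma_n\bm S_n^{-1}\bm e_1}{1-\tr(\bm S_n^{-1}\bm\Gamma_n)/\sum_iK_i}.
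\]
For a region of interest $\A$, we study any measurable minimizer $\hat h$ of
\[
R_n(h)=\int_\A\mathrm{CRSC}(\theta;h)\,d\theta\qquad\text{over}\qquad\Hn=[n^{-1+\delta},h_1].
\]
Here $\delta\in(0,1/2]$ is arbitrary and $h_1>0$ is a sufficiently small constant, which may depend on the model; see Remarks~\ref{rem:range} and~\ref{rem:auto}. The following conditions are assumed throughout.
\begin{itemize}[noitemsep]
\item[C1.] The functions $f,g,v$ are infinitely differentiable, $f,v>0$, and $\sup_\theta\E[|\eps|^q|\Theta=\theta]<\infty$ for every $q>0$. The function $\tau$ is continuous and does not vanish identically on any arc.
\item[C2.] The function $k$ is an even Lipschitz probability density, with $k(0)>0$ and $k(u)+|k'(u)|\le Ce^{-|u|}$ almost everywhere.
\item[C3.] The function $b$ is infinitely differentiable on $\mathbb R$ and $b''>0$. Either $k$ has compact support, or $m',m'',m'''$ are bounded.
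\item[C4.] The degree $p$ is odd and $\beta_{p+1}\not\equiv0$ on $\A$. Either $\A=\T$, or $\A=[\alpha_1,\alpha_2]$ is an arc with length in $(0,2\pi)$ and $\tau(\alpha_1)+\tau(\alpha_2)>0$.
\end{itemize}

Put $k_j=\int u^jk(u)du$, $\bm S=(k_{j+l})_{j,l=0}^p$, $\bm\Gamma=(\int u^{j+l}k^2(u)du)_{j,l=0}^p$ and $\bm c=(k_{p+1},\dots,k_{2p+1})^\top$. Let $a_{j,p}$ be the $(j+1)$th diagonal entry of $\bm S^{-1}\bm\Gamma\bm S^{-1}$. Let $C_p=k_{2p+2}-\bm c^\top\bm S^{-1}\bm c>0$ and $\ell_p=\bm e_1^\top\bm S^{-1}\bm c$. We have $\ell_p\ne0$, because $-\ell_p$ is the value at zero of an even orthogonal polynomial, whose zeros are simple. Define
\[
A=(p+1)a_{0,p}\int_\A\frac vf,\qquad B=C_p\int_\A I^2\beta_{p+1}^2,\qquad h^\circ=\Big\{\frac{A}{(2p+2)Bn}\Big\}^{1/(2p+3)} .
\]
For a smooth weight $w>0$, let $\ISE_w(h)=\int_\A w(\hat g_h-g)^2$.

\begin{prop}\label{prop:exp}
There are $\gamma,h_0>0$ such that the following holds with probability tending to one, uniformly in $h\in[n^{-1+\delta},h_0]$. The maximizer of \eqref{eq:lik} exists and is unique for all $\theta$, and
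\begin{align}
R_n(h)&=T_n(h)+Bh^{2p+2}+\frac{A}{nh}+O(\eta\rho),\qquad T_n(h)=\int_\A\frac{\sum_i\eps_i^2K_i}{\sum_iK_i}\,d\theta,\label{eq:exp}\\
\ISE_w(h)&=\ell_p^2h^{2p+2}\int_\A w\beta_{p+1}^2+\frac{a_{0,p}}{nh}\int_\A\frac{wv}{fI^2}+O(\eta\rho),\label{eq:ise}
\end{align}
where $\eta=h+n^{-\gamma}$ and $\rho=h^{2p+2}+(nh)^{-1}$.
\end{prop}

See Appendix~\ref{ap:exp} for the proof. If $T_n$ did not depend on $h$, then $\hat h/h^\circ$ would tend to one. The adjusted bandwidth $\xi_p\hat h$, with $\xi_p=[C_p/\{(p+1)\ell_p^2\}]^{1/(2p+3)}$, would then be asymptotically optimal for $\ISE_{I^2}$, which is the loss on the scale of the mean. This is the rationale of the method. Accordingly, we call the selector \emph{consistent} if $\hat h/h^\circ\to1$ in probability.

\section{Asymptotic properties of the selector}\label{sec:limits}

The population version of $T_n(h)$ is the integral of $v_h=\{K_h*(fv)\}/(K_h*f)$. It has an expansion
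\begin{equation}\label{eq:J}
\int_\A v_h=\int_\A v+\sum_{j=1}^{p+1}J_jh^{2j}+O(h^{2p+4}),\qquad J_1=\frac{k_2}{2}\int_\A\Big(v''+\frac{2v'f'}{f}\Big),
\end{equation}
as verified in Appendix~\ref{ap:limits}. On the whole circle, $J_1=k_2\int v'f'/f$.

\begin{theorem}\label{th:iff}
The selector $\hat h$ is consistent if and only if $\A=\T$ and one of the following holds:
\begin{itemize}[noitemsep]
\item[a)] $p=1$ and $J_1=J_2=0$;
\item[b)] $p\ge3$, and both $f$ and $v$ are constant.
\end{itemize}
If $\A\neq\T$, or $J_1\ne0$, or $p\ge3$ and b) fails, then
\[
|\log(\hat h/h^\circ)|\stackrel{P}{\to}\infty\qquad\text{and}\qquad\frac{\ISE_w(\xi_p\hat h)}{\min_{h\in\Hn}\ISE_w(h)}\stackrel{P}{\to}\infty .
\]
\end{theorem}

\begin{remark}\label{rem:range}
The inconsistency is not caused by the search range. A minimizer over a larger set either minimizes $R_n$ over $\Hn$, or lies outside $\Hn$ and has the wrong order for that reason.
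\end{remark}

To describe what the selector does instead, put $D_j=J_j$ for $j\le p$ and $D_{p+1}=J_{p+1}+B$. Let $r$ be the first index with $D_r\ne0$, and write $D=D_r$. If there is no such index, set $r=\infty$. When $v$ is constant, or when $\A=\T$ and $f$ is constant, every $J_j$ vanishes, so that $r=p+1$ and $D=B$. The proofs of Theorems~\ref{th:iff}--\ref{th:arc} are in Appendix~\ref{ap:limits}.

\subsection{Integration over the circle}

The random part of $T_n$ is governed by
\[
\varsigma^2=k_2^2\int_\T\frac{\tau^2\{(\log f)''\}^2+(v'')^2}{f},
\]
which vanishes exactly when $f$ and $v$ are both constant.

\begin{theorem}\label{th:circle}
Let $\A=\T$ and $r<\infty$.
\begin{itemize}[noitemsep]
\item[a)] If $D<0$, then $P(\hat h\ge h_1/2)\to1$.
\item[b)] If $D>0$, and $r\le2$ or $\varsigma=0$, then $n^{1/(2r+1)}\hat h\stackrel{P}{\to}\{A/(2rD)\}^{1/(2r+1)}$.
\item[c)] If $D>0$, $r\ge3$ and $\varsigma>0$, there are variables $Z_n\stackrel{D}{\to}N(0,\varsigma^2)$ such that
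\[
\hat h=\{1+o_P(1)\}\times\begin{cases}\{A/(2Z_n)\}^{1/3}\,n^{-1/6}&\text{if }Z_n>0,\\[2pt]
\{|Z_n|/(rD)\}^{1/(2r-2)}\,n^{-1/(4r-4)}&\text{if }Z_n<0.\end{cases}
\]
\end{itemize}
\end{theorem}

In case c) the exponent itself is random, and each of its two values has limiting probability one half. This happens for the cubic criterion with constant variance and any nonuniform design.

\subsection{Integration over an arc}

The endpoints of an arc produce a much larger fluctuation. Let $\mathbb B$ be a standard Brownian motion and define
\begin{equation}\label{eq:G}
G(t)=\vartheta\int_0^\infty\bar k(y/t)\,d\mathbb B(y),\qquad\bar k(y)=\int_y^\infty k(u)du,\qquad\vartheta^2=2\sum_{j=1}^2\frac{\tau^2(\alpha_j)}{f(\alpha_j)} .
\end{equation}

\begin{theorem}\label{th:arc}
Let $\A\ne\T$ and $r<\infty$. If $D<0$, then $P(\hat h\ge h_1/2)\to1$. If $D>0$, then
\[
n^{1/(4r-1)}\hat h\stackrel{D}{\to}\argmin_{t>0}\Big\{Dt^{2r}+G(t)+1_{\{r=1\}}\frac At\Big\}.
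\]
The minimizer exists and is unique almost surely, and its law is not a point mass.
\end{theorem}

For constant variance, $\hat h$ therefore has order $n^{-1/(4p+3)}$. The constant $A$ is then absent from the limit, so the variance penalty has no asymptotic effect on the choice.

\subsection{Particular cases: normal, Bernoulli \& Poisson responses}

Take normal errors, the von Mises kernel, $\A=\T$, $v(\theta)=2+\cos\theta$ and $f(\theta)\propto\exp(a\cos\theta)$. Then $J_1=\pi a$. For every odd $p$, the bandwidth has order $n^{-1/3}$ when $a>0$. When $a<0$ it stays away from zero and, by \eqref{eq:ise}, the regression estimator itself is inconsistent.

\begin{remark}
The proof of Proposition~1 in \citet{AGC} replaces a local average of the variances by $v(\theta)$. In general this discards a term of order $\kappa^{-1}$, which exceeds the stated remainder and integrates to $J_1\kappa^{-1}$. Theorems~\ref{th:circle}c) and~\ref{th:arc} describe a separate difficulty, since they apply under constant variance, when that step is exact.
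\end{remark}

For Bernoulli and Poisson responses, $v$ is constant only if $g$ is. Hence the cubic CRSC is never consistent in these models, even with a uniform design.

For such responses one may also use the extended criterion (ECRSC), which applies the least-squares formula to the working responses of Fisher scoring. When the expected information is evaluated at $\hat g_h(\theta)$, the working residuals are $\{Y_i-\hat Y_i(\theta)\}/m'(\hat g_h(\theta))$. The integrated criterion is then
\[
R^E_n(h)=\int_\T\Omega(\hat g_h(\theta))\,\mathrm{CRSC}(\theta;h)\,d\theta,\qquad\Omega=(m')^{-2}.
\]

\begin{prop}\label{prop:E}
Let $\hat h^E$ minimize $R_n^E$ over $\Hn$, and put
\[
J^E=\frac{k_2}2\int_\T\Big\{\Omega(g)\Big(v''+\frac{2v'f'}f\Big)+1_{\{p=1\}}\Omega'(g)\,v\,g''\Big\}.
\]
If $J^E>0$, then $\hat h^E=O_P(n^{-1/3+\gamma})$ for every $\gamma>0$. If $J^E<0$, then $P(\hat h^E\ge h_1/2)\to1$.
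\end{prop}

The proof is in Appendix~\ref{ap:E}. For Bernoulli or Poisson responses with a uniform design and $p=3$, integration by parts gives $J^E=k_2\int(I')^2/I^3>0$. The extended pilot is thus too small by a power of $n$.

\section{Selection of the smoothing parameter}\label{sec:selection}

\subsection{The refined rule}

We consider the version used in practice: a final fit with $p=1$ and a cubic pilot fit with bandwidth $h_*$ and coefficients $\hat\beta_j^*$. Let $\mathcal L^*$ be obtained from \eqref{eq:lik} by adding
\[
\hat r_i=\hat\beta_2^*\sin^2(\Theta_i-\theta)+\hat\beta_3^*\sin^3(\Theta_i-\theta)
\]
to $P_{\bm\beta}(\Theta_i-\theta)$. With derivatives evaluated at $\hat{\bm\beta}(\theta,h)$, the estimated bias and variance are
\[
\hat B=\bm e_1^\top(\mathcal L^{*\prime\prime})^{-1}\mathcal L^{*\prime},\qquad
\hat V=\hat v\,\bm e_1^\top(\mathcal L'')^{-1}\bm\Gamma_n(\mathcal L'')^{-1}\bm e_1 .
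\]
Here $\hat v$ is the kernel-weighted average of the squared pilot residuals. Alternatively, if $v=V(g)$ for a known smooth function $V$, one may take $\hat v=V(\hat g_h)$. The refined bandwidth $\tilde h$ minimizes $\int_\A(\hat B^2+\hat V)$ over $\Hn$. Its target is the asymptotically optimal bandwidth for $\ISE_1$,
\[
h_{\rm opt}=\Big\{\frac{a_{0,1}\int_\A v/(fI^2)}{4k_2^2\,n\int_\A\beta_2^2}\Big\}^{1/5}.
\]

\begin{theorem}\label{th:refined}
Let $h_*$ be any data-dependent bandwidth with $h_*\stackrel P\to0$ and $n^{1-\delta}h_*\stackrel P\to\infty$.
\begin{itemize}[noitemsep]
\item[a)] In the least-squares case,
\[
\tilde h^{-5}=\big(h_{\rm opt}^{-5}+c_k\,h_*^{-5}\big)\{1+o_P(1)\},\qquad c_k=4k_2^2a_{2,3}/a_{0,1}.
\]
For the von Mises kernel, $c_k=3/4$.
\item[b)] In the general case, if $\log(n^{1/9}h_*)=O_P(1)$, then $\tilde h/h_{\rm opt}=1+O_P(n^{-1/5+\gamma})$ for every $\gamma>0$.
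\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{ap:refined}. The term $h_*^{-5}$ comes from the familiar variance contribution to an estimated curvature functional \citep{RSW}. Here it is controlled for an arbitrary random pilot and over the whole search range.

By part a), $\tilde h/h_{\rm opt}\to1$ in probability exactly when $nh_*^5\to\infty$ in probability. Under constant variance, every cubic pilot in Table~\ref{tab:orders} meets this requirement, and the second stage conceals the failure of the first. If $J_1>0$, any fixed multiple of the CRSC pilot gives $\tilde h$ of order $n^{-1/3}$. By \eqref{eq:ise}, $\ISE_1(\tilde h)$ then has exact order $n^{-2/3}$.

\subsection{A pooled criterion}

Let $\tilde f$ be a density estimate that uses only the covariates, does not depend on $h$, and satisfies $\sup_\A|\tilde f-f|=O_P(n^{-c_0})$ for some $c_0>0$. A kernel estimate with bandwidth $n^{-1/5}$ is enough. Define
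\[
R_n^P(h)=\frac1n\sum_{i=1}^n\frac{1_\A(\Theta_i)}{\tilde f(\Theta_i)}\int_\T\lambda(\theta,h)\{Y_i-\hat Y_i(\theta)\}^2K_h(\Theta_i-\theta)\,d\theta .
\]
The local fits and the factor $\lambda$ are the same as in $R_n$. Since $\int_\T K_h=1$, the analogue of $T_n(h)$ is $n^{-1}\sum_i1_\A(\Theta_i)\eps_i^2/\tilde f(\Theta_i)$, which does not involve $h$. Integrating local residual sums in this way is the idea behind smooth backfitting \citep{MLN} and the analysis of variance of \citet{HC}.

\begin{theorem}\label{th:pooled}
Let $\hat h^P$ minimize $R_n^P$ over $\Hn$. Under C1--C4,
\[
\hat h^P/h^\circ\stackrel P\to1\qquad\text{and}\qquad\frac{\ISE_{I^2}(\xi_p\hat h^P)}{\min_{h\in\Hn}\ISE_{I^2}(h)}\stackrel P\to1 .
\]
If C4 holds for $p=1$ and $p=3$, and the pilot is a fixed multiple of the cubic $\hat h^P$, then for every $\gamma>0$ the refined rule satisfies
\[
\tilde h/h_{\rm opt}=1+O_P(n^{-1/5+\gamma})\qquad\text{and}\qquad\frac{\ISE_1(\tilde h)}{\min_{h\in\Hn}\ISE_1(h)}\stackrel P\to1 .
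\]
\end{theorem}

The proof is in Appendix~\ref{ap:exp}. For comparison, cross-validation in kernel regression has relative error of order $n^{-1/10}$ \citep{HHM}.

\begin{remark}\label{rem:auto}
Theorem~\ref{th:pooled} remains true if the upper limit $h_1$ is replaced by $1/\log n$, since the minimizers lie below that value with probability tending to one. No unknown constant is therefore needed to compute the selector.
\end{remark}

\section{Extension to real-valued covariates}\label{sec:line}

Suppose now that the covariate is supported on a compact interval, on which C1 holds. Take a compactly supported $k$, $K_h(x)=h^{-1}k(x/h)$ and ordinary polynomials, so that $\beta_j=g^{(j)}/j!$. For least squares, $R_n$ is the integrated criterion of \citet{FG95}. Assume C2--C4, with $\A=[\alpha_1,\alpha_2]$ an interval.

\begin{theorem}\label{th:line}
\begin{itemize}[noitemsep]
\item[a)] If $\A$ lies in the interior of the support, Theorems~\ref{th:iff}, \ref{th:arc}, \ref{th:refined} and~\ref{th:pooled} hold as stated for an arc. In particular, $\hat h$ is never consistent.
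\item[b)] If $\A$ is the whole support and $v$ is constant, then \eqref{eq:ise} holds and
\[
n^{1/(4p+3)}\hat h\stackrel D\to\argmin_{t>0}\{Bt^{2p+2}+\tilde G(t)\}.
\]
Here $\tilde G$ is given by \eqref{eq:G}, with $\vartheta^2$ halved and $\bar k$ replaced by
\[
\tilde k(y)=\int_0^\infty \frac{k(y-u)}{1-\bar k(u)}\,du-1 .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{ap:line}. In both cases, with homoscedastic normal errors, the local linear estimator tuned by the criterion has integrated squared error of exact order $n^{-4/7}$.

\section{Discussion}\label{sec:disc}

The residual squares criterion balances squared bias and variance correctly, but it does so on top of a larger term that also varies with the bandwidth. That term has a deterministic drift, an interior fluctuation and a fluctuation at the endpoints. Each of them can change the order of the selected bandwidth. Pooling removes all three, and leaves the adjusting constant unchanged.

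The results are asymptotic, and they do not contradict the good behaviour reported in simulations with moderate samples. For example, at $h=h^\circ$ and $p=1$, the ratio of the endpoint fluctuation to the variance penalty grows only like $n^{1/5}$. The drift matters as soon as $|J_1|$ is comparable with $B(h^\circ)^{2p}$. It vanishes for the CRSC under a uniform circular design, which is the design simulated by \citet{AGC}. No numerical study is attempted here.

Some cases remain open. Our conditions exclude noncanonical links, such as the gamma model with logarithmic link, and they require a compactly supported kernel for Poisson responses. Theorem~\ref{th:refined}a) is proved only for least squares. We do not claim that the exponent $1/5$ in Theorem~\ref{th:pooled} is sharp.

\appendix

\section{Proofs of Proposition~\ref{prop:exp} and Theorem~\ref{th:pooled}}\label{ap:exp}

Fix $0<\gamma\le\delta/(20p+40)$, with $\gamma<c_0/3$ when $\tilde f$ is involved. Bounds written with $O(\cdot)$ hold on an event of probability tending to one, uniformly in $\theta$ and $h\in[n^{-1+\delta},h_0]$. Their constants are nonrandom and do not depend on $\gamma$ or $\delta$. Functions without an argument are evaluated at $\theta$. Put
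\[
\omega=n^\gamma(nh)^{-1/2},\qquad\eta'=h+\omega,\qquad s=h^{p+1}+\omega .
\]
We have $\rho\ge n^{-(2p+2)/(2p+3)}$, $\omega\le n^{\gamma-\delta/2}$, $h\omega^2=n^{2\gamma-1}$ and $s^2\le2n^{2\gamma}\rho$. Hence
\begin{equation}\label{eq:small}
(\eta'+n^{-3\gamma})s^2+n^{2\gamma-1/2}\rho^{1/2}=O(\eta\rho).
\end{equation}
Let $u_i=\sin(\Theta_i-\theta)/h$, $\bm x_i=(1,u_i,\dots,u_i^p)^\top$ and $\bm U^\eps=n^{-1}\sum_iK_i\bm x_i\eps_i$. Let $E_h(x)=h^{-1}e^{-|x|/(2h)}$ and $E_i=E_h(\Theta_i-\theta)$. Since $|2\sin(x/2)|\ge2|x|/\pi$ and $2/\pi>3/5$,
\[
K_h(x)(1+|x|/h)^je^{|x|/(10h)}\le C_j'E_h(x)\qquad\text{for every }j .
\]
This inequality will absorb such factors without further mention.

Call a family of coefficients \emph{admissible} if it depends only on the design and on $\theta$, $h$ and possibly $h_*$, and if its values and Lipschitz constants in these parameters are bounded by a power of $n$. The Lipschitz bound is required separately for $\theta\in\A$ and $\theta\notin\A$. Only finitely many families are used below. They are admissible by C2, since all denominators and inverted matrices are bounded below.

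\begin{lemma}\label{lem:basic}
\begin{itemize}
\item[a)] If $\Phi$ is Lipschitz on $[-\pi,\pi]$ and $|\Phi|+h|\Phi'|\le CE_h$, then
\[
n^{-1}\sum_i\Phi(\Theta_i-\theta)=\int\Phi(x)f(\theta+x)dx+O(\omega).
\]
In particular $n^{-1}\sum_iE_i=O(1)$ and, for smooth $q$ and $l=1,2$,
\begin{equation}\label{eq:mom}
\frac{h^{l-1}}n\sum_iK_i^lu_i^jq(\Theta_i)=fq\int u^jk^l+h(fq)'\int u^{j+1}k^l+O(h^2+\omega).
\end{equation}
\item[b)] Let $\zeta_i$ be $\eps_i$, $\eps_i^2$ or $|\eps_i|$, centred given $\Theta_i$. For an admissible vector $\bm a$, $|\bm a^\top\bm\zeta|\le n^\gamma|\bm a|+n^{-5}$. In particular, for admissible $\Phi_i$ with $|\Phi_i|\le LE_i$, where $L=L(\theta,h)\ge n^{-2}$, we have $n^{-1}\sum_i\Phi_i\zeta_i=O(L\omega)$. If $L$ is bounded and $y$ is admissible, then
\[
\int y(\theta)\,n^{-1}\sum_i\Phi_i\zeta_i\,d\theta=O(n^{\gamma-1/2}\|y\|_{L^2}+n^{-5}).
\]
\item[c)] For a bounded admissible matrix $\bm M(\theta)$,
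\[
\int(\bm U^\eps)^\top\bm M\bm U^\eps\,d\theta=\frac1{nh}\Big\{\int fv\tr(\bm M\bm\Gamma)\,d\theta+O(\eta'+n^\gamma h^{1/2})\Big\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $F$ be the law of $\Theta$ and $F_n$ its empirical version. Apply Bernstein's inequality to the arcs with endpoints in a grid of mesh $2\pi n^{-2}$, and use monotonicity for the other arcs. With probability tending to one,
\[
|F_n(\mathcal I)-F(\mathcal I)|\le n^{\gamma-1/2}\max(|\mathcal I|,n^{-1+\delta})^{1/2}\qquad\text{for every arc }\mathcal I .
\]
Integration by parts, starting from $x=0$, bounds the error in a) by
\[
Cn^{\gamma-1/2}\Big\{1+h^{-1}\int E_h(x)(|x|+h)^{1/2}dx\Big\}=O(\omega).
\]
The substitution $x=2\arcsin(hu/2)$ and a Taylor expansion give \eqref{eq:mom}.

Now condition on such a design. We use the inequalities of \citet[Theorem 2]{Whittle}. For independent centred variables whose moments of each order are uniformly bounded, and for $q\ge2$, they state that
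\[
\E|\bm a^\top\bm\zeta|^q\le C(q)|\bm a|^q,\qquad\E|\bm\zeta^\top\bm Q\bm\zeta-\E\bm\zeta^\top\bm Q\bm\zeta|^q\le C(q)\|\bm Q\|_F^q .
\]
Apply Markov's inequality with large $q$ on a polynomially fine grid of parameters. Between grid points, use admissibility and the event $|\bm\zeta|\le n$. This gives the first bound in b), and the bound $n^\gamma\|\bm Q\|_F+n^{-5}$ for centred quadratic forms. The rest of b) follows from $\sum_iE_i^2=O(n/h)$ and
\[
\sum_i\Big(\int|y|E_i\,d\theta\Big)^2\le C\int y^2\sum_iE_i\,d\theta=O(n\|y\|_{L^2}^2).
\]
In c), the conditional mean is given by \eqref{eq:mom}. The entries of the quadratic form satisfy $|Q_{ij}|\le Cn^{-2}\int E_iE_j\,d\theta$. Thus $\max|Q_{ij}|=O(n^{-2}h^{-1})$ and $\sum_{i,j}|Q_{ij}|=O(1)$, so $\|\bm Q\|_F=O(n^{-1}h^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
\emph{Linearization.} This step is a uniform version of the usual concavity argument \citep{FHW}. Put $P_i=\sum_{j\le p}\beta_j\sin^j(\Theta_i-\theta)$ and
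\[
d_i=m(g(\Theta_i))-m(P_i)=I\beta_{p+1}h^{p+1}u_i^{p+1}+O(|\Theta_i-\theta|^{p+2}).
\]
Parametrize the local fit as $P_i+\bm x_i^\top\bm z$. By Lemma~\ref{lem:basic}, the gradient of $\mathcal L/n$ at $\bm z=0$ is
\begin{equation}\label{eq:U}
\bm U=n^{-1}\sum_iK_i\bm x_i(\eps_i+d_i)=\bm U^\eps+fI\beta_{p+1}h^{p+1}\bm c+O(\eta'h^{p+1})=O(s).
\end{equation}
For $|\bm z|\le1$ and $K_i>0$, C3 bounds the first three derivatives of $m$ at $P_i+\bm x_i^\top\bm z$. The negative Hessian is therefore $fI\bm S+O(\eta'+|\bm z|)$. For small $h_0$ it is uniformly positive definite on a fixed ball. By concavity there is a unique maximizer $\hat{\bm z}=(h^j(\hat\beta_j-\beta_j))_{j=0}^p$, and
\begin{equation}\label{eq:z}
\hat{\bm z}=(fI\bm S)^{-1}\bm U+O(\eta's)=O(s).
\end{equation}
Lemma~\ref{lem:basic}, \eqref{eq:small} and \eqref{eq:U} show that, for bounded admissible $\bm M$,
\begin{equation}\label{eq:UMU}
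\int\bm U^\top\bm M\bm U=h^{2p+2}\int f^2I^2\beta_{p+1}^2\,\bm c^\top\bm M\bm c+\frac1{nh}\int fv\tr(\bm M\bm\Gamma)+O(\eta\rho).
\end{equation}
Taking $\bm M=1_\A w(fI)^{-2}\bm S^{-1}\bm e_1\bm e_1^\top\bm S^{-1}$ proves \eqref{eq:ise}.

\emph{Residual sums.} We treat $R_n$ and $R_n^P$ together. Each equals $\int_\T\lambda\langle(Y-\hat Y)^2\rangle d\theta$, where $\langle t\rangle=n^{-1}\sum_iW_iK_it_i$ for suitable weights $W_i$.

For $R_n$, take $W_i=1_\A(\theta)/\hat f_h(\theta)$, where $\hat f_h=n^{-1}\sum_iK_i$, and set $\eta_\theta=\eta'$. For $R_n^P$, take $W_i=1_\A(\Theta_i)/\tilde f(\Theta_i)$ and set
\[
\eta_\theta=\eta'+n^{-3\gamma}+e^{-\dist(\theta)/(10h)}.
\]
Here $\dist(\theta)$ is the distance to the endpoints of $\A$, and is infinite if $\A=\T$. The indicators $1_\A(\Theta_i)$ and $1_\A(\theta)$ can differ only if $|\Theta_i-\theta|\ge\dist(\theta)$. So in both cases the weights are bounded and, with $\bar W=1_\A/f$,
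\[
|W_i-\bar W|\le C\eta_\theta e^{|\Theta_i-\theta|/(10h)},\qquad s^2\int\eta_\theta\,d\theta=O(\eta\rho).
\]

Write $Y_i-\hat Y_i=\eps_i+d_i-\Delta_i$, where
\[
\Delta_i=m'(P_i)\bm x_i^\top\hat{\bm z}+\tfrac12m''(P_i)(\bm x_i^\top\hat{\bm z})^2+O(|\bm x_i|^3s^3).
\]
Lemma~\ref{lem:basic} gives $n^{-1}\sum_iE_i|\eps_i|=O(1)$ and
\[
\frac1n\sum_i\{W_im'(P_i)-\bar WI\}K_i\bm x_i\eps_i=O(\eta_\theta\omega),\qquad
\frac1n\sum_iW_im''(P_i)K_i\bm x_i\bm x_i^\top\eps_i=O(\omega).
\]
Hence, up to errors $O(\eta_\theta s^2)$,
\[
\langle(\eps+d)\Delta\rangle=\bar WI\bm U^\top\hat{\bm z},\quad
\langle\Delta^2\rangle=\bar WfI^2\hat{\bm z}^\top\bm S\hat{\bm z},\quad
\langle d^2\rangle=\bar WfI^2\beta_{p+1}^2k_{2p+2}h^{2p+2}.
\]
Substitution of \eqref{eq:z} yields
\begin{equation}\label{eq:rss}
\langle(Y-\hat Y)^2\rangle=\langle\eps^2\rangle+2\langle\eps d\rangle+1_\A\big\{I^2\beta_{p+1}^2k_{2p+2}h^{2p+2}-f^{-2}\bm U^\top\bm S^{-1}\bm U\big\}+O(\eta_\theta s^2).
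\end{equation}
By Lemma~\ref{lem:basic}b), $\langle\eps d\rangle=O(h^{p+1}\omega)$ and $\int\langle\eps d\rangle=O(n^{\gamma-1/2}h^{p+1})=O(\eta\rho)$. Integrating \eqref{eq:rss} and using \eqref{eq:UMU},
\[
\int\langle(Y-\hat Y)^2\rangle=\int\langle\eps^2\rangle+Bh^{2p+2}-\frac{\tr(\bm S^{-1}\bm\Gamma)}{nh}\int_\A\frac vf+O(\eta\rho).
\]
Pointwise, the left side of \eqref{eq:rss} is $1_\A v+O(\eta_\theta)$. Also, by \eqref{eq:mom},
\[
\lambda=1+\frac{\tr(\bm S^{-1}\bm\Gamma)+(p+1)a_{0,p}+O(\eta')}{nhf}.
\]
The traces cancel, and both criteria equal
\begin{equation}\label{eq:both}
\int_\T\langle\eps^2\rangle\,d\theta+Bh^{2p+2}+\frac A{nh}+O(\eta\rho).
\end{equation}
For $R_n$ this is \eqref{eq:exp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pooled}]
For $R_n^P$, the first term in \eqref{eq:both} is free of $h$. The other terms sum to $\{Bh^{2p+2}+A/(nh)\}\{1+O(\eta)\}$. For small $h_1$, comparison with $h^\circ$ shows that $\hat h^P/h^\circ$ stays in a compact subset of $(0,\infty)$. There $\eta\to0$, so the ratio tends to one. The other assertions follow from \eqref{eq:ise} and from Theorem~\ref{th:refined}b), which is proved in Appendix~\ref{ap:refined}.
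\end{proof}

\section{Proofs of Theorems~\ref{th:iff}--\ref{th:arc}}\label{ap:limits}

The odd moments of $K_h$ vanish. The substitution $x=2\arcsin(hu/2)$, with the exponentially small contribution of $|u|>1/h$ removed, expands its even moments in powers of $h^2$. Thus, for smooth $q$,
\begin{equation}\label{eq:conv}
K_h*q=q+\tfrac12k_2h^2q''+\cdots
\end{equation}
has an asymptotic expansion to any order in powers of $h^2$, in every $C^l$ norm. Such expansions are preserved by products, by division by $f_h=K_h*f$, and by further convolution with $K_h$. This proves \eqref{eq:J}.

Define $q_h(\theta,e)=\{e^2-v_h(\theta)\}/f_h(\theta)$, with $v_0=v$ and $f_0=f$, and let
\[
\chi_h(x,e)=\int_\A K_h(x-\theta)q_h(\theta,e)\,d\theta,\qquad\chi_0(x,e)=1_\A(x)q_0(x,e).
\]
All the variables $\chi_h(\Theta,\eps)$ have mean zero. Put $X_n(h)=n^{-1/2}\sum_i(\chi_h-\chi_0)(\Theta_i,\eps_i)$.

\begin{lemma}\label{lem:main}
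There is a variable $R_{n,0}$, free of $h$, such that
\begin{equation}\label{eq:main}
R_n(h)-R_{n,0}=\sum_{j=1}^{p+1}D_jh^{2j}+\frac A{nh}+n^{-1/2}X_n(h)+O(\eta\rho).
\end{equation}
\end{lemma}

\begin{proof}
The integrand of $T_n$ is $v_h+(\Psi_1+\Psi_2)/\hat f_h$, where
\begin{equation}\label{eq:Psi}
\Psi_1=n^{-1}\sum_iK_i\{v(\Theta_i)-v_h(\theta)\},\qquad\Psi_2=n^{-1}\sum_iK_i\{\eps_i^2-v(\Theta_i)\}.
\end{equation}
Apply Lemma~\ref{lem:basic}a) to $\Phi(x)=h^{-1}K_h(x)\{v(\theta+x)-v_h(\theta)\}$, whose integral against $f(\theta+x)$ is zero. This gives $\Psi_1=O(h\omega)$. Likewise, $\hat f_h-f_h=O(\omega)$.

Now replace $\hat f_h$ by $f_h$ in the denominator. The change in the integral of the $\Psi_1$ term is $O(h\omega^2)$. For the $\Psi_2$ term it is $O(n^{\gamma-1/2}\omega)$, by Lemma~\ref{lem:basic}b) with $y=1_\A(1/\hat f_h-1/f_h)$. Both are $O(\eta\rho)$ by \eqref{eq:small}. Therefore
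\[
T_n(h)=\int_\A v_h+n^{-1}\sum_i\chi_h(\Theta_i,\eps_i)+O(\eta\rho),
\]
and the result follows from \eqref{eq:exp} and \eqref{eq:J}.
\end{proof}

When $r<\infty$, we write \eqref{eq:main} as
\begin{equation}\label{eq:three}
R_n(h)-R_{n,0}=Dh^{2r}\{1+O(\eta)\}+\frac A{nh}\{1+O(\eta)\}+n^{-1/2}X_n(h).
\end{equation}
We choose $h_1$ so small that the $O(\eta)$ terms are eventually at most $1/2$ in absolute value.

\begin{proof}[Proof of Theorem~\ref{th:circle}]
Here $\chi_h=e^2K_h*(1/f_h)-K_h*(v_h/f_h)$. By \eqref{eq:conv},
\[
\chi_h-\chi_0=\sum_{j=1}^{p+1}h^{2j}\chi^{(j)}+O\{h^{2p+4}(1+e^2)\}.
\]
Each $\chi^{(j)}(\Theta,\eps)$ is centred, because $\chi_h(\Theta,\eps)$ is centred for every $h$. The coefficients of $h^2$ in $K_h*(1/f_h)$ and $K_h*(v_h/f_h)$ are $-k_2(\log f)''/f$ and $k_2\{v''-v(\log f)''\}/f$. Hence
\[
\chi^{(1)}(x,e)=-k_2\frac{(\log f)''(x)\{e^2-v(x)\}+v''(x)}{f(x)},
\]
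and $Z_n=n^{-1/2}\sum_i\chi^{(1)}(\Theta_i,\eps_i)$ converges in law to $N(0,\varsigma^2)$. The averaged remainder is $O(h^{2p+4})=O(\eta\rho)$. We may therefore replace the last term of \eqref{eq:main} and \eqref{eq:three} by
\begin{equation}\label{eq:Zn}
n^{-1/2}h^2\{Z_n+O_P(h^2)\},
\end{equation}
uniformly in $h$.

a) The term \eqref{eq:Zn} and the term $A/(nh)$ are uniformly $o_P(1)$. So \eqref{eq:three} is at most $Dh_1^{2r}/2+o_P(1)$ at $h_1$, and at least $3Dh_1^{2r}/8+o_P(1)$ for $h\le h_1/2$. Since $D<0$, the claim follows.

b) If $\varsigma=0$, then $X_n\equiv0$. If $r\le2$, then $n^{-1/2}h^2\le n^{-1/10}\{h^4+(nh)^{-1}\}$, so \eqref{eq:Zn} is uniformly $o_P\{h^{2r}+(nh)^{-1}\}$. In both cases the argument used for Theorem~\ref{th:pooled} applies to $Dh^{2r}+A/(nh)$.

c) Comparison with $h=n^{-1/6}$ shows that $\hat h\to0$ in probability. We may thus restrict $h$ to lie below a sequence that tends to zero slowly. Since $\varsigma>0$, we may also work on the event $1/L\le|Z_n|\le L$, with $L$ large and fixed. Then \eqref{eq:three} is the sum of $Dh^{2r}$, $A/(nh)$ and $n^{-1/2}Z_nh^2$, each multiplied by a uniform factor $1+o_P(1)$.

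If $Z_n>0$, put $h=tn^{-1/6}$ and multiply by $n^{5/6}$. The three terms become
\[
Dn^{(5-2r)/6}t^{2r},\qquad A/t,\qquad Z_nt^2 .
\]
They are positive, and the first tends to zero for bounded $t$. The minimizing $t$ is therefore tight in $(0,\infty)$, and it equals $\{A/(2Z_n)\}^{1/3}+o_P(1)$.

If $Z_n<0$, put $h=tn^{-1/(4r-4)}$ and multiply by $n^{2r/(4r-4)}$. The terms become
\[
Dt^{2r},\qquad An^{(5-2r)/(4r-4)}/t,\qquad-|Z_n|t^2 .
\]
The second is positive and tends to zero on compact subsets of $(0,\infty)$. The function $Dt^{2r}-|Z_n|t^2$ tends to zero at the origin and to infinity at infinity. It has a unique negative minimum, at $\{|Z_n|/(rD)\}^{1/(2r-2)}$. This gives tightness and the stated value.
\end{proof}

\begin{lemma}\label{lem:G}
Let $\A\ne\T$. Then $\sup_{h\le h_0}|X_n(h)|=O_P(1)$. Suppose that $\nu_n\to0$ and $n\nu_n\to\infty$, and put $G_n(t)=\nu_n^{-1/2}X_n(\nu_nt)$. Then $G_n$ converges in law to $G$ in $C[0,L]$ for every $L$, and
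\[
\sup_{1\le t\le h_0/\nu_n}|G_n(t)|/t=O_P(1).
\]
Almost surely, $\sup_{t\ge1}|G(t)|/t<\infty$, and $G(t)<-t^{1/2}$ along a sequence tending to zero and along a sequence tending to infinity.
\end{lemma}

\begin{proof}
We have $|h\partial_hK_h|\le CE_h$ and $\int\partial_hK_h=0$. Consequently $|h\partial_hq_h|\le Ch(1+e^2)$, and
\[
h\partial_h\chi_h=\int_\T h\partial_hK_h(x-\theta)\{1_\A(\theta)q_h(\theta,e)-\chi_0(x,e)\}\,d\theta+O\{h(1+e^2)\}.
\]
Separating the values of $\theta$ for which $1_\A(\theta)\neq1_\A(x)$ gives
\begin{equation}\label{eq:der}
|h\partial_h\chi_h(x,e)|\le C(1+e^2)\{h+e^{-\dist(x)/(2h)}\}.
\end{equation}
At $(\Theta,\eps)$, the right side has $L^2$ norm $O(h^{1/2})$. Also, $\chi_h\to\chi_0$ away from the endpoints. Thus $X_n$ is almost surely continuous on $[0,h_0]$ and, by Minkowski's inequality,
\[
\E|X_n(h)-X_n(h')|^2\le C(\sqrt h-\sqrt{h'})^2 .
\]
Kolmogorov's chaining bound in the variable $\sqrt h$ \citep[Theorem 2.2.4]{VW} gives tightness of $G_n$ in $C[0,L]$, and $\E\sup_{t\le L}|G_n(t)|\le CL^{1/2}$. It also gives the first assertion. Summing over dyadic values of $L$ gives the bound for $|G_n(t)|/t$.

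For the finite-dimensional laws, note that
\[
\chi_h-\chi_0=q_0(x,e)(K_h*1_\A-1_\A)(x)+O\{h(1+e^2)\}.
\]
Let $h=\nu_nt$, and let $x$ be at distance $\nu_ny$ from an endpoint. Then $(K_h*1_\A-1_\A)(x)$ tends to $\bar k(y/t)$ outside $\A$ and to $-\bar k(y/t)$ inside. It is dominated by $Ce^{-y/(2t)}$. Hence
\[
\mathrm{Cov}\{G_n(t),G_n(t')\}\to\vartheta^2\int_0^\infty\bar k(y/t)\bar k(y/t')\,dy .
\]
The fourth moment of $\chi_h-\chi_0$ is $O(\nu_n)$, so Lyapunov's condition holds because $n\nu_n\to\infty$. This proves the weak convergence. The chaining bound applies to $G$ as well.

Finally, $\{e^{-j/2}G(e^j)\}_{j\in\mathbb Z}$ is a stationary Gaussian sequence with positive variance. Its covariance at lag $j$ is $O(e^{-|j|/2})$, so it is ergodic. It therefore falls below $-1$ infinitely often in each direction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:arc}]
For $D<0$, argue as in Theorem~\ref{th:circle}a). For $D>0$, take $\nu_n=n^{-1/(4r-1)}$, so that $\nu_n^{2r}=(\nu_n/n)^{1/2}$. By \eqref{eq:three},
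\[
M_n(t):=\nu_n^{-2r}\{R_n(\nu_nt)-R_{n,0}\}=Dt^{2r}\{1+O(\eta)\}+\iota_n\frac At\{1+O(\eta)\}+G_n(t).
\]
Here $\iota_n=(n\nu_n^{2r+1})^{-1}$ equals one if $r=1$ and tends to zero otherwise. So $M_n$ converges in law, uniformly on compact subsets of $(0,\infty)$, to the process $M$ in the theorem.

By Lemma~\ref{lem:G}, $M(t)\to\infty$ as $t\to\infty$. If $r=1$, also $M(t)\to\infty$ as $t\to0$. If $r\ge2$, then $M(0+)=0$ and $\inf M<0$ almost surely. In either case $M$ attains its infimum in $(0,\infty)$.

The variance of $G(t)$ is a positive multiple of $t$, so every increment of $M$ has positive variance. A continuous Gaussian process on a $\sigma$-compact metric space with this property almost surely has at most one minimizer \citep[Lemma 2.6]{KP}. The minimizer is not deterministic, because $P\{M(t')<M(t)\}>0$ for $t'\ne t$.

It remains to show that $\hat h/\nu_n$ is tight in $(0,\infty)$. For $t\ge1$, $M_n(t)\ge Dt^{2r}/2-t\,O_P(1)$, which excludes large values. For $t\le t_0$,
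\[
M_n(t)\ge\frac{\iota_nA}{2t_0}-\sup_{t\le t_0}|G_n(t)|,
\]
and the supremum has mean at most $Ct_0^{1/2}$. This excludes small values, directly when $r=1$, and because $\inf M<0$ when $r\ge2$. Tightness, uniqueness and locally uniform convergence imply convergence of the minimizers \citep[Theorem 3.2.2]{VW}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:iff}]
If $\A=\T$ and a) or b) holds, then $r=p+1$ and $D=B$, and Theorem~\ref{th:circle}b) gives consistency.

For the converse, first let $r<\infty$. If $D<0$, then $\hat h$ stays away from zero. If $D>0$, there are three cases.
\begin{itemize}[noitemsep]
\item On an arc, the exponent is $1/(4r-1)$. It differs from $1/(2p+3)$, since $2p+3\equiv1\pmod4$.
\item On the circle with $p\ge3$ and $\varsigma>0$, the possible exponents are $1/3$, $1/5$, $1/6$ and $1/(4r-4)$. None equals $1/(2p+3)$.
\item On the circle with $p=1$, the exponent is $1/3$ if $J_1\ne0$. If $J_1=0$, then $\hat h/h^\circ\to\{B/(B+J_2)\}^{1/5}$ in probability, and this limit is one only if $J_2=0$.
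\end{itemize}

Now let $r=\infty$, and put $h=th^\circ$ in \eqref{eq:main}. On an arc, division by $(h^\circ/n)^{1/2}$ gives the weak limit $G(t)$. On the circle, $J_{p+1}=-B\ne0$ forces $\varsigma>0$. For $p\ge3$, division by $n^{-1/2}(h^\circ)^2$ then gives the limit $Zt^2$, with $Z\sim N(0,\varsigma^2)$. For $p=1$, division by $(nh^\circ)^{-1}$ gives the limit $A/t$. Almost surely, the infimum of each of these limits over $(0,\infty)$ is strictly below its minimum over any compact subset. Hence $|\log(\hat h/h^\circ)|\to\infty$ in probability.

Finally, apply \eqref{eq:ise} with $\delta/2$ in place of $\delta$. For small $h_1$ it shows that $\ISE_w(\xi_ph)$ has exact order $\rho(h)$, uniformly on $\Hn$. This proves the assertion on the loss.
\end{proof}

\section{Proof of Proposition~\ref{prop:E}}\label{ap:E}

Put $\pi_n=h^3+h\omega+\omega^2$. By \eqref{eq:rss}, \eqref{eq:Psi}, \eqref{eq:U} and \eqref{eq:z},
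\begin{align*}
\mathrm{CRSC}(\theta;h)&=v_h+\Psi_2/f+O(\pi_n),\\
\Omega(\hat g_h)&=\Omega(g)+\Omega'(g)\big\{\bm e_1^\top(fI\bm S)^{-1}\bm U^\eps+\ell_p\beta_{p+1}h^{p+1}\big\}+O(\pi_n).
\end{align*}
The right sides differ from $v$ and $\Omega(g)$ by $O(h^2+\omega)$, so the product of these differences is $O(\pi_n)$.

After multiplying and integrating, two linear forms remain. Since $\int K_i\,d\theta=1$ and $\int K_i\bm e_1^\top\bm S^{-1}\bm x_i\,d\theta=1+O(h)$, they are
\[
\frac1n\sum_i\{\eps_i^2-v(\Theta_i)\}\Big\{\frac{\Omega(g)}f(\Theta_i)+O(h)\Big\}\quad\text{and}\quad\frac1n\sum_i\eps_i\Big\{\frac{\Omega'(g)v}{fI}(\Theta_i)+O(h)\Big\},
\]
where the $O(h)$ terms are admissible. By Lemma~\ref{lem:basic}b), the parts that depend on $h$ are $O(n^{\gamma-1/2}h)=O(h\omega)$. As $\ell_1\beta_2=k_2g''/2$, we obtain
\[
R_n^E(h)=R^E_{n,0}+J^Eh^2+O(\pi_n),
\]
with $R_{n,0}^E$ free of $h$.

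For $h\ge n^{-1/3+\gamma}$ we have $\omega\le n^{-\gamma/2}h$, so the remainder is eventually at most $|J^E|h^2/2$ when $h_1$ is small. If $J^E>0$, comparison with $h=n^{-1/3+\gamma}$ gives $P(\hat h^E\le2n^{-1/3+\gamma})\to1$. If $J^E<0$, note that $h\omega+\omega^2\to0$ uniformly and argue as in Theorem~\ref{th:circle}a). \qed

\section{Proof of Theorem~\ref{th:refined}}\label{ap:refined}

Take $\gamma\le\delta/100$. Stars mark quantities of the cubic fit with bandwidth $h_*$, and $\|\cdot\|$ is the norm of $L^2(\A)$. All bounds are uniform in $(h,h_*)$, so they may be evaluated at a random pilot.

\paragraph{Statement a).} Here $I=1$. By \eqref{eq:mom} and \eqref{eq:rss}, or \eqref{eq:z} if $\hat v=V(\hat g_h)$,
\begin{equation}\label{eq:Vhat}
\int_\A\hat V=\frac{a_{0,1}}{nh}\{1+O(\eta')+o_P(1)\}\int_\A\frac vf .
\end{equation}
The normal equations give $\hat B=h^2(\phi_2\hat\beta_2^*+h\phi_3\hat\beta_3^*)$, where
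\[
\phi_j=\bm e_1^\top\Big(\sum_iK_i\bm x_i\bm x_i^\top\Big)^{-1}\sum_iK_i\bm x_iu_i^j,\qquad\phi_2=k_2+O(\eta'),\quad\phi_3=O(\eta').
\]
Put $Q(h)=h^{-4}\|\hat B\|^2$. Then
\begin{equation}\label{eq:Q}
\big|Q(h)^{1/2}-k_2\|\hat\beta_2^*\|\big|\le C\eta'\big(\|\hat\beta_2^*\|+h\|\hat\beta_3^*\|\big).
\end{equation}

\emph{Size of the pilot coefficients.} By \eqref{eq:U} and \eqref{eq:z},
\begin{equation}\label{eq:zstar}
\hat{\bm z}_*=(f\bm S_*)^{-1}\bm U_*^\eps+O(h_*^4+\eta_*'\omega_*).
\end{equation}
We claim that
\begin{equation}\label{eq:norms}
\|\hat\beta_2^*\|^2=Q_0\{1+o_P(1)\},\qquad\|\hat\beta_3^*\|^2\le C\Big(1+\frac1{nh_*^7}\Big),\qquad Q_0=\|\beta_2\|^2+\frac{a_{2,3}}{nh_*^5}\int_\A\frac vf .
\end{equation}
If $h_*\le n^{-1/7}$, the remainder in \eqref{eq:zstar} is $o\{(nh_*)^{-1/2}\}$ and $n^\gamma h_*^{1/2}\to0$. The claim then follows from Lemma~\ref{lem:basic}b) and c). If $h_*>n^{-1/7}$, then $\hat\beta_2^*-\beta_2=O(s_*/h_*^2)=o_P(1)$, and the remainder in \eqref{eq:zstar} is $o_P(h_*^3)$. The bound for $\hat\beta_3^*$ follows from Lemma~\ref{lem:basic}c), since $n^{\gamma-1}h_*^{-13/2}\to0$.

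\emph{A lower bound for all $h$.} We next show that, for some $c>0$,
\begin{equation}\label{eq:lower}
Q(h)\ge c/(nh_*^5)\qquad\text{for all }h\in\Hn,\text{ whenever }h_*\le n^{-1/7}.
\end{equation}
Let $\bm y=(0,0,\phi_2,h\phi_3/h_*)^\top$, so that $|\bm y|\ge k_2/2$. Put $\bm y_0=\bm y/|\bm y|$ and $\bm b_*=(h_*^j\beta_j)_{j=0}^3$. Then $\hat B/h^2=h_*^{-2}\bm y^\top(\bm b_*+\hat{\bm z}_*)$, and hence
\[
Q(h)^{1/2}\ge\frac{k_2}{2h_*^2}\Big[\big\|\bm y_0^\top\bm b_*+\bm y_0^\top(f\bm S_*)^{-1}\bm U_*^\eps\big\|-o\{(nh_*)^{-1/2}\}\Big].
\]
The unit vector $\bm y_0$ is admissible and $\bm S_*^{-1}\bm\Gamma_*\bm S_*^{-1}$ is positive definite. By Lemma~\ref{lem:basic}b) and c), the square of the last norm is at least
\[
\|\bm y_0^\top\bm b_*\|^2-Cn^{\gamma-1/2}\|\bm y_0^\top\bm b_*\|+\frac{c'}{nh_*}\ge\frac{c'}{nh_*}-C'n^{2\gamma-1}
\]
for some $c'>0$. Since $n^{2\gamma}h_*\to0$, this proves \eqref{eq:lower}.

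\emph{Location of the minimum.} Put $\bar h=(nQ_0)^{-1/5}$, which has exact order $\min(n^{-1/5},h_*)$. By \eqref{eq:norms}, $h\|\hat\beta_3^*\|\le C(h/h_*)Q_0^{1/2}$. So, for $h/\bar h$ in a compact subset of $(0,\infty)$, \eqref{eq:Vhat} and \eqref{eq:Q} give
\begin{equation}\label{eq:local}
\int_\A(\hat B^2+\hat V)=\Big(k_2^2Q_0h^4+\frac{a_{0,1}}{nh}\int_\A\frac vf\Big)\{1+o_P(1)\}.
\end{equation}
Small values of $h/\bar h$ are excluded by \eqref{eq:Vhat}. For large values there are three cases.
\begin{itemize}[noitemsep]
\item If $h_*\le n^{-1/5}$, then $Q(h)\ge cQ_0$ on $\Hn$, by \eqref{eq:lower}.
\item If $h_*\ge n^{-1/7}$, then $\|\hat\beta_3^*\|=O(1)$, and the same bound follows from \eqref{eq:Q}.
\item Otherwise, $\|\hat\beta_3^*\|=O(n^{1/5})$, and \eqref{eq:Q} gives $Q(h)\ge cQ_0$ for $h\le n^{-1/8}$. For larger $h$, \eqref{eq:lower} gives $h^4Q(h)\ge cn^{-11/14}$. This exceeds the value at $\bar h$, which is $O_P(n^{-4/5})$.
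\end{itemize}
Thus $\tilde h/\bar h$ is tight in $(0,\infty)$, and minimizing \eqref{eq:local} gives the formula. For the normal density, $k_2=1$, $a_{0,1}=1/(2\sqrt\pi)$ and $a_{2,3}=\frac14\int(u^2-1)^2k^2=3/(32\sqrt\pi)$, so $c_k=3/4$.

\paragraph{Statement b).} We may assume that $n^{1/9}h_*$ lies in a compact subset of $(0,\infty)$. By \eqref{eq:z}, $\hat\beta_2^*=\beta_2+O(n^{\gamma-2/9})$ and $\hat\beta_3^*=\beta_3+o(1)$, uniformly in $\theta$.

For the final fit, $s=h^2+\omega$. Put $t_i=P_i+\bm x_i^\top\hat{\bm z}$. The score equation gives
\[
\hat B=\bm e_1^\top\Big\{\frac1n\sum_iK_i\bm x_i\bm x_i^\top m'(t_i+\hat r_i)\Big\}^{-1}\frac1n\sum_iK_i\bm x_i\{m(t_i+\hat r_i)-m(t_i)\}.
\]
Both $t_i$ and $t_i+\hat r_i$ differ from $g(\Theta_i)$ by $O\{s(1+|\Theta_i-\theta|/h)^2\}$. Now use \eqref{eq:mom} with $q=I$, and the symmetry of $k$. The matrix has diagonal entries $fI+O(s)$ and $fIk_2+O(s)$, and off-diagonal entries $O(\eta')$. The vector has entries $h^2\{fIk_2\hat\beta_2^*+O(s)\}$ and $O(h^2\eta')$. Since $(\eta')^2=O(s)$, this and the same calculation for $\hat V$ give
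\[
\hat B=h^2\{k_2\hat\beta_2^*+O(s)\},\qquad\hat V=\frac{a_{0,1}\hat v}{nhfI^2}\{1+O(s)\}.
\]
If $\hat v=V(\hat g_h)$, then $\hat v=v+O(s)$. Otherwise $\hat v$ is free of $h$, and $\hat v=v+O(h_*^2+\omega_*)=v+O(n^{-2/9})$ by \eqref{eq:rss} and \eqref{eq:Psi}. In both cases, uniformly on $\Hn$,
\[
\int_\A(\hat B^2+\hat V)=\Big(B_1h^4+\frac{A_1}{nh}\Big)\{1+O(s)\},
\]
where $A_1$ and $B_1$ are free of $h$. They differ from $a_{0,1}\int_\A v/(fI^2)$ and $k_2^2\|\beta_2\|^2$ by $O(n^{\gamma-2/9})$.

It follows that $\tilde h$ has exact order $n^{-1/5}$, where $s=O(n^{\gamma-2/5})$. As a function of $\log h$, the first factor has second derivative at least equal to its own value. Therefore $\tilde h$ differs from its minimizer by a relative error $O(s^{1/2})=O(n^{\gamma/2-1/5})$. That minimizer is $h_{\rm opt}\{1+O(n^{\gamma-2/9})\}$, which completes the proof. \qed

\section{Proof of Theorem~\ref{th:line}}\label{ap:line}

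a) Only covariates and fitting points within distance $Ch$ of $\A$ enter the criteria. For small $h_0$, all the windows involved lie in the interior of the support. The preceding proofs therefore apply with $\sin x$ and $2\sin(x/2)$ replaced by $x$. The substitution used in \eqref{eq:mom} and \eqref{eq:conv} becomes $x=hu$, and nothing else changes.

b) Only the fitting points within distance $Ch$ of an endpoint need attention, and they form a set of length $O(h)$. At such a point, the local moments are those of $k$ restricted to a half-line that contains $[0,\infty)$ or $(-\infty,0]$. Since $k(0)>0$, the moment matrices remain uniformly positive definite, and $f_h$ and $\hat f_h$ remain bounded below.

The proof of Proposition~\ref{prop:exp} thus gives $\hat{\bm z}=O(s)$, $\lambda=1+O\{(nh)^{-1}\}$ and \eqref{eq:rss} with $\eta_\theta=1$ at these points. Their total contribution to the remainders in \eqref{eq:UMU}, \eqref{eq:exp} and \eqref{eq:ise} is $O(hs^2)=O(\eta\rho)$. Since $v_h=v$, Lemma~\ref{lem:main} holds with $\Psi_1=0$, $r=p+1$ and $D=B$.

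Now $f_h(\theta)=f(\theta)\{1-\bar k(\dist(\theta)/h)\}+O(h)$ on $\A$. Hence, for $x\in\A$,
\[
(\chi_h-\chi_0)(x,e)=\frac{e^2-v}{f(x)}\big\{\tilde k(\dist(x)/h)+O(h)\big\}.
\]
The bound \eqref{eq:der} still holds. Within distance $Ch$ of an endpoint it only requires $|h\partial_h\chi_h|\le C(1+e^2)$, and elsewhere its proof is unchanged.

The function $\tilde k$ is continuous and compactly supported, and $\tilde k(0)=\log2-1\ne0$. Each endpoint now contributes from one side only, which halves $\vartheta^2$. The proof of Lemma~\ref{lem:G} therefore applies with $\tilde G$ in place of $G$, and so does that of Theorem~\ref{th:arc}. \qed

\begin{thebibliography}{99}\small

\bibitem[Alonso-Pena et~al.(2022)]{AGC} Alonso-Pena, M., Gijbels, I. and Crujeiras, R.~M. (2022). A general framework for circular local likelihood regression. arXiv:2211.10121.

\bibitem[Di~Marzio et~al.(2009)]{DPT} Di~Marzio, M., Panzera, A. and Taylor, C.~C. (2009). Local polynomial regression for circular predictors. \emph{Statist. Probab. Lett.}, 79, 2066--2075.

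\bibitem[Fan et~al.(1998)]{FFG} Fan, J., Farmen, M. and Gijbels, I. (1998). Local maximum likelihood estimation and inference. \emph{J. R. Statist. Soc. B}, 60, 591--608.

\bibitem[Fan and Gijbels(1995)]{FG95} Fan, J. and Gijbels, I. (1995). Data-driven bandwidth selection in local polynomial fitting: variable bandwidth and spatial adaptation. \emph{J. R. Statist. Soc. B}, 57, 371--394.

\bibitem[Fan and Gijbels(1996)]{FG96} Fan, J. and Gijbels, I. (1996). \emph{Local Polynomial Modelling and Its Applications}. Chapman and Hall, London.

\bibitem[Fan et~al.(1995)]{FHW} Fan, J., Heckman, N.~E. and Wand, M.~P. (1995). Local polynomial kernel regression for generalized linear models and quasi-likelihood functions. \emph{J. Amer. Statist. Assoc.}, 90, 141--150.

\bibitem[Fan and Huang(1999)]{FH} Fan, J. and Huang, L.-S. (1999). Rates of convergence for the pre-asymptotic substitution bandwidth selector. \emph{Statist. Probab. Lett.}, 43, 309--316.

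\bibitem[Fan et~al.(2009)]{FWF} Fan, J., Wu, Y. and Feng, Y. (2009). Local quasi-likelihood with a parametric guide. \emph{Ann. Statist.}, 37, 4153--4183.

\bibitem[H\"ardle et~al.(1988)]{HHM} H\"ardle, W., Hall, P. and Marron, J.~S. (1988). How far are automatically chosen regression smoothing parameters from their optimum? \emph{J. Amer. Statist. Assoc.}, 83, 86--95.

\bibitem[Huang and Chen(2008)]{HC} Huang, L.-S. and Chen, J. (2008). Analysis of variance, coefficient of determination and $F$-test for local polynomial regression. \emph{Ann. Statist.}, 36, 2085--2109.

\bibitem[Kim and Pollard(1990)]{KP} Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.}, 18, 191--219.

\bibitem[Loader(1999)]{Loader} Loader, C.~R. (1999). Bandwidth selection: classical or plug-in? \emph{Ann. Statist.}, 27, 415--438.

\bibitem[Mammen et~al.(1999)]{MLN} Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. \emph{Ann. Statist.}, 27, 1443--1490.

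\bibitem[Ruppert et~al.(1995)]{RSW} Ruppert, D., Sheather, S.~J. and Wand, M.~P. (1995). An effective bandwidth selector for local least squares regression. \emph{J. Amer. Statist. Assoc.}, 90, 1257--1270.

\bibitem[van~der Vaart and Wellner(1996)]{VW} van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.

\bibitem[Whittle(1960)]{Whittle} Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. \emph{Theory Probab. Appl.}, 5, 302--305.

\end{thebibliography}

\end{document}
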